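# Ambiguity Aversion Makes Prior Mass Sufficient in Bayesian Nonparametrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian nonparametric procedures are usually justified by three kinds of assumptions. The prior must put enough mass near the truth, it must put little mass on complex distributions, and, for $\sqrt n$-inference, it must be nearly invariant under certain shifts. We show that an ambiguity-averse decision maker who uses the ordinary posterior needs assumptions of the first kind only. First, a tuning-free variant of the smooth ambiguity criterion has regret bounded by the prior mass rate, for every prior on densities, every bounded loss and every decision set. It is therefore consistent under Schwartz's condition alone, which the Bayes decision is not. Second, we characterize the ambiguity attitudes with this property. Third, in regular problems, the smooth ambiguity value of any prior matches a distributionally robust value up to the *square* of the prior mass rate. Consequently, an alternating sum of about $\log n$ such values is semiparametrically efficient once that rate beats $n^{-1/4}$ by a logarithmic factor. This estimator uses neither influence functions nor sample splitting.

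## 1 Introduction

A data-driven optimization problem asks for a solution of
$$\min_{\theta\in\Theta}\mathcal R_{p_*}(\theta),\qquad \mathcal R_p(\theta):=\mathbb E_{\xi\sim p}[h(\theta,\xi)],$$
when $p_*$ is known only through an iid sample $\xi_1,\dots,\xi_n$. Here $h$ takes values in $[0,1]$ and $\Theta$ is an arbitrary set. A Bayesian puts a prior $Q$ on $p$, computes the posterior $Q_n$, and minimizes the posterior mean of the risk. Bariletto and Ho (2024) proposed to minimize instead
$$V_n(\theta):=\int\phi(\mathcal R_p(\theta))\,Q_n(\mathrm dp),\tag{1}$$
with $Q$ a Dirichlet process and $\phi$ convex and increasing. This is the smooth ambiguity model of Klibanoff et al. (2005), used as a form of distributionally robust optimization (DRO).

Their excess risk guarantees let the curvature of $\phi$ vanish and then reduce to uniform convergence of the empirical risk. The basic question thus remains open: what does ambiguity aversion achieve that the Bayes decision does not?

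**Contribution.** We answer this question for general priors on densities. Ambiguity aversion removes the need for every assumption on the prior except lower bounds on its mass. Let $\varepsilon_n$ denote the prior mass rate, defined in (2) below.

1. An explicit variant of (1) has expected regret at most $3(\varepsilon_n+n^{-1/2})$, with no entropy, sieve or testing condition on the prior or the loss (Theorem 3.1).
2. Two conditions on an ambiguity attitude are necessary and sufficient for consistency under prior mass alone (Theorem 3.2). They exclude ambiguity neutrality, posterior quantiles, and criterion (1) with any deterministic sequence $\phi_n$.
3. With exponential $\phi$ at the right scale, the prior affects the optimal value only at order $\varepsilon_n^2$ (Theorem 4.1). Extrapolating to zero ambiguity aversion gives efficient estimators and asymptotically exact confidence intervals (Theorem 4.2), as well as density estimators with nearly minimax rates (Corollary 5.2).

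Section 2 introduces the criteria and reviews earlier work. Section 3 treats regret and consistency, and Section 4 treats efficiency. Section 5 gives applications and lower bounds, and Section 6 concludes. Proofs are in Appendix A.

## 2 Priors and Ambiguity Attitudes

All distributions have densities with respect to a $\sigma$-finite measure $\mu$, and $(p,\xi)\mapsto p(\xi)$ is jointly measurable. We write $pf:=\int fp\,\mathrm d\mu$, $\ \mathbb P_nf:=n^{-1}\sum_if(\xi_i)$, and
$$H^2(p,q):=\int(\sqrt p-\sqrt q)^2\,\mathrm d\mu\le \mathrm{KL}(q\|p).$$
The posterior is $Q_n(\mathrm dp)=L_n(p)Q(\mathrm dp)/M_n$, where
$$L_n(p):=\prod_{i=1}^n\frac{p(\xi_i)}{p_*(\xi_i)},\qquad M_n=M_n(Q):=\int L_n\,\mathrm dQ .$$
The *regret* of $\theta$ is $\mathcal R_{p_*}(\theta)-\inf\mathcal R_{p_*}$. A *near-minimizer* of a criterion is a point whose value is within $1/n$ of the infimum. Selections and extrema over $\Theta$ are assumed measurable.

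### 2.1 Prior Mass

The mass that $Q$ puts near a density $q$ is measured by the resolvability index (see Zhang, 2006)
$$\varepsilon_n^2(q):=\inf_P\Big\{\int \mathrm{KL}(q\|p)\,P(\mathrm dp)+\frac1n\mathrm{KL}(P\|Q)\Big\},\tag{2}$$
where $P$ ranges over probability measures on densities. If $Q\{p:\mathrm{KL}(q\|p)\le\epsilon^2\}\ge e^{-n\epsilon^2}$, then $\varepsilon_n^2(q)\le2\epsilon^2$.

*Schwartz's condition* requires that $\mathcal K_\gamma:=\{p:\mathrm{KL}(p_*\|p)<\gamma\}$ have positive prior mass for every $\gamma>0$. It implies $\varepsilon_n(p_*)\to0$. Such assumptions say nothing about the rest of the prior: replacing $Q$ by $(Q+Q'')/2$, for any $Q''$, increases $\varepsilon_n^2$ by at most $(\log 2)/n$.

Prior mass gives weak consistency of the posterior (Schwartz, 1965), but not consistency in total variation (Barron et al., 1999). General rate theorems therefore add entropy conditions (Ghosal et al., 2000). These can be avoided by giving up the posterior $Q_n$, either by averaging over sample sizes (Barron, 1987) or by tempering the likelihood (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). The Bayes decision itself is not protected by prior mass.

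**Proposition 2.1.** *Let $p_*$ be uniform on $[0,1)$, and let $Q'$ be any prior with $Q'(\{p_*\})=0$. There are a prior $Q\ge Q'/2$ and a loss with values in $[0,1]$ such that, for infinitely many $n$, the Bayes decision has regret $1/3$ with probability at least $1/4$.*

Efficiency asks for more still. The Bernstein–von Mises theorems of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) need a change-of-measure condition on the prior, and both papers show that the conclusion can fail for natural priors. Known remedies tailor the prior to the target (Ray and van der Vaart, 2020), or correct posterior draws with the influence function under contraction and empirical process conditions (Yiu et al., 2023).

### 2.2 Ambiguity Aversion

We use two criteria. The first is the certainty equivalent of (1) for exponential $\phi$:
$$C_{n,t}(\theta):=\frac1{nt}\log\int e^{nt\mathcal R_p(\theta)}\,Q_n(\mathrm dp),\qquad t>0.\tag{3}$$
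In the notation of Bariletto and Ho, $\beta=1/(nt)$. They let $\beta\to\infty$, whereas here $\beta\to0$.

The second criterion has no tuning parameter:
$$W_n(\theta):=\min\Big\{w\in\mathbb R:\ \int e^{n(\mathcal R_p(\theta)-w)_+^2}\,Q_n(\mathrm dp)\le2\Big\}.\tag{4}$$
This is a shortfall risk measure in the sense of Föllmer and Schied (2002), and it is convex in $\theta$ whenever $h$ is. A minimizer of $W_n$ also minimizes (1) with $\phi(x)=\exp\{n(x-\hat w)_+^2\}$, where $\hat w=\min W_n$. Thus (4) is smooth ambiguity aversion with the best attainable value as reference point.

**Connections to Earlier Work.** A pessimistic criterion has to be an upper bound at all decisions, but accurate only at one. This principle is familiar from offline reinforcement learning (Jin et al., 2021). Zhang (2022) tilts a posterior by the optimal value to obtain bandit guarantees from prior mass.

On the large-deviation scale, posteriors are known to be governed by the reverse Kullback–Leibler divergence (Ganesh and O'Connell, 2000; Grendár and Judge, 2009). For the Dirichlet process and a fixed act, Denti and Pomatto (2026) identify the corresponding limit of the smooth ambiguity criterion. Our efficiency theorem needs a version for general priors that is accurate below the $n^{-1/2}$ scale, which Section 4 provides.

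## 3 Statistical Properties

**Finite-Sample Guarantees.** The first result has no assumption beyond finiteness of its right-hand side.

**Theorem 3.1.** *Let $Q$, $p_*$, $\Theta$ and $h:\Theta\times\Xi\to[0,1]$ be arbitrary, with $\varepsilon_n(p_*)<\infty$. Let $\hat\theta_n$ be a near-minimizer of $W_n$. Then*
$$\mathbb E\,\mathcal R_{p_*}(\hat\theta_n)-\inf_\theta\mathcal R_{p_*}(\theta)\le3\big(\varepsilon_n(p_*)+n^{-1/2}\big),$$
$$\mathbb E\sup_\theta\{\mathcal R_{p_*}(\theta)-W_n(\theta)\}\le2\varepsilon_n(p_*)+n^{-1/2}.$$
*Under Schwartz's condition, the regret of $\hat\theta_n$ tends to zero almost surely.*

The mechanism is as follows. Densities that overfit the sample can take almost all the posterior mass, but they leave mass of roughly $e^{-n\varepsilon_n^2}$ near the truth. That is enough for $W_n$ to reject every bad decision. At a fixed good decision, Hoeffding's inequality prevents the overfitting densities from raising $W_n$ much.

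**Asymptotic Guarantees.** We next determine which other preferences would do. An *ambiguity attitude* is a deterministic sequence of maps $\rho_n$ from laws on $[0,1]$ to $[0,1]$ that are monotone under first-order stochastic dominance and satisfy $\rho_n(\delta_c)=c$. It evaluates $\theta$ by applying $\rho_n$ to the posterior law of $\mathcal R_p(\theta)$. Examples include (3), the posterior risk measures of Wu et al. (2018) based on quantiles, and $W_n+\sqrt{(\log2)/n}$.

An attitude is *universally consistent* if the largest regret among its near-minimizers tends to zero in probability, for every loss with values in $[0,1]$ and every pair $(Q,p_*)$ satisfying Schwartz's condition.

Let $\mathrm{kl}(w,u)$ be the divergence between Bernoulli laws with means $w$ and $u$. Let $\nu_{n,w}$ be the law on $[w,1)$ with
$$\nu_{n,w}([u,1])=e^{-n\,\mathrm{kl}(w,u)},\qquad w\le u<1 .$$

**Theorem 3.2.** *An ambiguity attitude is universally consistent if and only if both of the following hold.*

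*(C1) $\rho_n(\pi_n\delta_u+(1-\pi_n)\delta_0)\to u$ for all $u\in(0,1]$ and all $\pi_n\in(0,1)$ with $\log\pi_n=o(n)$.*

*(C2) $\rho_n(\nu_{n,w})\to w$ for all $w\in(0,1)$.*

Condition (C1) says that a bad scenario must be treated as certain unless its posterior probability is exponentially small. Strong ambiguity aversion is therefore necessary. Condition (C2) limits that aversion. To exponential order, $\nu_{n,w}$ has the upper tail of the Dirichlet process posterior for the probability of an event with empirical frequency $w$. No lasting premium may be charged for that amount of uncertainty.

**Corollary 3.3.** *No attitude of either of the following forms is universally consistent.*

1. *$\rho_n(\nu)=\phi_n^{-1}(\int\phi_n\,\mathrm d\nu)$, with $\phi_n$ continuous and strictly increasing.*
2. *$\rho_n$ commutes with increasing affine maps. This includes posterior quantiles, conditional value-at-risk, and worst cases over Kullback–Leibler balls around $Q_n$, for any sequence of levels or radii.*

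In particular, no deterministic schedule for $\beta$ can replace the reference point in (4).

## 4 Robust Values and Extrapolation

We now consider the optimal value $\psi(p)=\inf_\theta\mathcal R_p(\theta)$, or more generally a measurable functional $\psi$. For $t\in[0,1]$, a *$t$-saddle with constant $B$* consists of a density $q_t$ and a bounded function $f_t$ such that
$$p_*=g_tq_t,\qquad g_t:=1-t(f_t-q_tf_t)\in[\tfrac12,\tfrac32],\tag{5}$$
$$0\le pf_t-\psi(p)\le B\,\mathrm{KL}(q_t\|p)\quad\text{for every density }p.\tag{6}$$
Put $\ell_t:=\psi(q_t)-t^{-1}\log g_t$ for $t>0$. As shown in Appendix A,
$$p_*\ell_t=\max_p\big\{\psi(p)-t^{-1}\mathrm{KL}(p_*\|p)\big\},\tag{7}$$
and the maximum is attained at $q_t$. So $q_t$ is the worst-case distribution of a DRO problem that does not involve the prior. Section 5 gives conditions for saddles to exist.

When $\psi$ is an optimal value, we take $f_t=h(\theta_t,\cdot)$ with $\theta_t$ optimal under $q_t$. Then (6) holds with $B=1+b$ under the usual Bernstein condition
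$$q_t\big[(h(\theta,\cdot)-h(\theta_t,\cdot))^2\big]\le b\,\{\mathcal R_{q_t}(\theta)-\mathcal R_{q_t}(\theta_t)\}\quad\text{for all }\theta.\tag{8}$$

The *robust value* $C_n(t)$ denotes either of
$$\frac1{nt}\log\int e^{nt\psi(p)}\,Q_n(\mathrm dp)\qquad\text{and}\qquad\inf_\theta C_{n,t}(\theta).$$
The second form is allowed when $\psi$ is an optimal value and $f_t=h(\theta_t,\cdot)$. All results below hold for both forms.

**Theorem 4.1.** *Let $t\in(0,1]$, and let $(q_t,f_t)$ be a $t$-saddle with constant $B$. For every prior with $\varepsilon_n(p_*)<\infty$,*
$$\mathbb E\,\big|C_n(t)-\mathbb P_n\ell_t\big|\le\frac1t\Big\{(2+B)\,\varepsilon_n^2(q_t)+\varepsilon_n^2(p_*)+\frac2n\Big\}.\tag{9}$$
*If $\psi$ is an optimal value and (8) holds, then every near-minimizer $\hat\theta_{n,t}$ of $C_{n,t}$ satisfies*
$$\mathbb E\,\mathcal R_{q_t}(\hat\theta_{n,t})-\mathcal R_{q_t}(\theta_t)\le\frac2t\Big\{(3+2b)\,\varepsilon_n^2(q_t)+\frac1n\Big\}.\tag{10}$$

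Any two ambiguity-averse Bayesians with prior mass rates $o(n^{-1/4})$ therefore agree on the robust value up to $o_P(n^{-1/2})$. Their posterior means can differ by much more.

Bernstein–von Mises proofs study the same Laplace transform at $t\asymp n^{-1/2}$, where the contribution of the prior has to be identified exactly. At larger $t$, the bound $n\varepsilon_n^2$ on that contribution suffices. The price is a bias of order $t$. This bias is a smooth function of $t$, so it can be removed by extrapolation.

**Assumption R.** *For some $\tau\in(0,1]$ and $B<\infty$, there is a $t$-saddle with constant $B$ for each $t\in[0,\tau]$. Moreover, $t\mapsto(f_t,q_tf_t)$ is given on $[0,\tau]$ by a power series in $t$ that converges in the supremum norm.*

Note that $q_0=p_*$. Let $\bar\varepsilon_n:=\sup_{0\le t\le\tau}\varepsilon_n(q_t)$. With $k:=\lceil\log n\rceil$ and $t_j:=k^{-1}\sin^2(j\pi/2k)$, define
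$$\hat\psi_n:=\sum_{j=1}^ka_jC_n(t_j)=2C_n(t_1)-2C_n(t_2)+\dots+(-1)^{k-1}C_n(t_k),\tag{11}$$
where $a_j=2(-1)^{j-1}$ for $j<k$ and $a_k=(-1)^{k-1}$. Also put
$$\hat\sigma_n^2:=2k\{C_n(1/k)-\hat\psi_n\},\qquad\sigma^2:=\mathrm{Var}_{p_*}(f_0).$$

**Theorem 4.2.** *Under Assumption R there are $C$ and $n_0$, not depending on the prior, such that for $n\ge n_0$*
$$\mathbb E\,\big|\hat\psi_n-\mathbb P_nf_0\big|\le C(\log n)^3\big(\bar\varepsilon_n^{\,2}+n^{-1}\big).$$
*If $\bar\varepsilon_n^{\,2}(\log n)^3=o(n^{-1/2})$, then $\hat\psi_n$ is asymptotically efficient in the nonparametric model,*
$$\sqrt n\,\big(\hat\psi_n-\psi(p_*)\big)\rightsquigarrow\mathcal N(0,\sigma^2),$$
*and $\hat\sigma_n^2\to\sigma^2$ in probability.*

When $\sigma>0$, the Wald interval built from $\hat\psi_n$ and $\hat\sigma_n$ thus has asymptotically exact coverage. With the first form of $C_n$, both are functions of $n$ and the posterior law of $\psi(p)$ alone.

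The construction resembles profile likelihood inference (Murphy and van der Vaart, 2000), with integration in place of maximization. The weights in (11) come from Chebyshev interpolation (Salzer, 1972). The variance estimator uses the known link between robustness premia and variance (Lam, 2016).

**Remark 4.3.** The posterior mean can fail under the same assumptions. Let the data be fair coin flips, let $\psi$ be the success probability $x$, and let the prior density be proportional to $e^{-1/(x-1/2)}$ on $(1/2,1)$.

Here $f_t(\xi)=\xi$, and $q_t$ has mean $x_t\ge1/2$ solving $x_t(1-t(1-x_t))=1/2$. Taking $P$ uniform on $[x_t+n^{-1/3},x_t+2n^{-1/3}]$ in (2) gives $\bar\varepsilon_n^{\,2}=O(n^{-2/3})$. Hence $\hat\psi_n$ is efficient.

On the other hand, $(1/2,1/2+n^{-0.4})$ has prior mass $O(e^{-n^{0.4}})$, while $\log M_n=O_P(n^{1/3})$ by the proof of Theorem 4.1. The posterior mass of this interval therefore vanishes, and the posterior mean is not even $\sqrt n$-consistent.

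## 5 Applications

Let $\Xi=\mathbb T^m\times\mathcal Y$, where $\mathbb T^m$ is the unit torus and $\mathcal Y$ is finite, with $\mu$ the product of Lebesgue and counting measure. Let $\mathbb B$ be the Banach algebra of functions that are Hölder of order $s>0$ in the first argument. Assume $p_*\in\mathbb B$ and $p_*>0$.

**Smooth Functionals.** Call $\psi$ *smooth* if there is a real-analytic map $q\mapsto f^q$, from a neighborhood of $p_*$ in $\mathbb B$ into $\mathbb B$, such that
$$|\psi(p)-pf^q|\le B\,H^2(p,q)$$
for all densities $p$ and all densities $q$ in the neighborhood. Call it *concave-smooth* if in addition $\psi(p)\le pf^q$. Let $G(p):=2\int\sqrt p\,\mathrm d\mu$.

**Proposition 5.1.**

1. *A concave-smooth functional satisfies Assumption R, with $f_t=f^{q_t}$ and $t\mapsto q_t$ analytic in $\mathbb B$.*
2. *If $\psi$ is smooth, then $\psi+\kappa G$ and $\kappa G$ are concave-smooth for every sufficiently large $\kappa$.*
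3. *Let $\chi:[0,\infty)^{\mathcal Y}\to\mathbb R$ be measurable, of at most linear growth, and real-analytic near the range of $x\mapsto p_*(x,\cdot)$. Then $\psi(p)=\int\chi(p(x,\cdot))\,\mathrm dx$ is smooth.*

Part 3 covers the mean of a binary outcome that is missing at random. There $\mathcal Y=\{0,1,\ast\}$, with $\ast$ for a missing outcome, and $\chi(u)=(u_0+u_1+u_\ast)u_1/(u_0+u_1)$, with $0/0:=0$.

**Decision Problems.** In the following problems, $\Theta$ consists of *all* measurable functions with the stated range, and $1/K<p_*<K$. Each loss is understood to be rescaled to $[0,1]$.

| Loss | Range of $\theta$ | Optimal decision $\theta_q$ | Value at $p_*$ |
|---|---|---|---|
| $\int\theta^2\,\mathrm d\mu-2\theta(\xi)$ | $[0,K]$ | $q$ | $-\int p_*^2\,\mathrm d\mu$ |
| $\int\theta\,\mathrm d\mu-1-\log\theta(\xi)$ | $[1/K,K]$ | $q$ | entropy |
| $(y-\theta(x))^2$, $\mathcal Y\subset[0,1]$ | $[0,1]$ | $\mathbb E_q[y\mid x]$ | residual variance |

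In each case $q\mapsto h(\theta_q,\cdot)$ is analytic near $p_*$. The excess risk under $q$ is comparable to $\|\theta-\theta_q\|_2^2$, and $\theta\mapsto h(\theta,\cdot)$ is Lipschitz in $L^2$. Hence the Bernstein condition holds uniformly near $p_*$, and the optimal value is concave-smooth by inequality (19) below.

**Corollary 5.2.** *Let $Q$ be any prior with $\varepsilon_n(q)=O(n^{-s/(2s+m)}(\log n)^c)$, uniformly over densities $q$ in a $\mathbb B$-neighborhood of $p_*$.*

1. *For the first loss in the table, $\hat p_n:=\sum_ja_j\hat\theta_{n,t_j}$ satisfies $\mathbb E\|\hat p_n-p_*\|_2=O(n^{-s/(2s+m)}(\log n)^{c+2})$.*
2. *If $s>m/2$, then (11) is efficient for every concave-smooth functional. For every smooth $\psi$ and large enough $\kappa$, the difference of the estimators (11) for $\psi+\kappa G$ and $\kappa G$ is efficient for $\psi$.*

The hypothesis survives contamination of $Q$ by an arbitrary prior. The conclusions therefore hold even for the contaminated priors of Proposition 2.1, whose Bayes decisions are inconsistent.

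**Dirichlet Process Mixtures.** Let $\varphi_\lambda$ be the wrapped Gaussian kernel with bandwidth $\lambda$, acting on the torus coordinate. Let $Q$ be the law of $\varphi_\lambda*F$, where $F$ is a Dirichlet process with concentration $\alpha>0$ and uniform base measure, and $\lambda$ is independent and uniform on $(0,1)$.

**Proposition 5.3.** *For every $s>0$, this prior satisfies the hypothesis of Corollary 5.2 with $c=(m+2)/4$.*

The proof is a periodic version of standard prior mass calculations (Shen et al., 2013). The usual sieve arguments also require an exponentially thin prior on small bandwidths, which is not needed here.

**Lower Bounds.** The orders $\varepsilon_n$ in Theorem 3.1 and $\varepsilon_n^2$ in Theorem 4.2 cannot be improved by any method, apart from logarithms.

**Proposition 5.4.** *Let $n\ge2$ and $\epsilon\in(0,1/4]$. There are a prior, a loss and a finite set of densities on $[0,1)$ with the following properties.*

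1. *At each of these densities, $G$ satisfies Assumption R with universal constants, and $\bar\varepsilon_n^{\,2}\le\epsilon^2+C(\log n)/n$ for a universal $C$.*
2. *Every decision rule has expected regret at least $\epsilon/4$ at one of them.*
3. *Every estimator of $G$ has mean absolute error at least $\epsilon^2/16$ at one of them.*

## 6 Discussion

An inconsistent or biased posterior can still contain the information needed for optimal decisions and efficient inference. That information lies in its tails, which posterior averaging ignores and ambiguity aversion uses. This gives a statistical reason to combine nonparametric priors with ambiguity-averse preferences.

The results have several limits.

- They concern priors on densities. They cover Dirichlet process mixtures, but not the Dirichlet process itself with continuous data.
- By Barron (1987), the Bayes decision is consistent on average over $n$, so failures like Proposition 2.1 occur at sparse sample sizes. The bias in Remark 4.3 occurs at all large $n$.
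- Theorem 4.2 needs prior mass along the path $q_t$, and not only at $p_*$. Its $n^{-1/4}$ threshold is the one familiar from one-step estimators. What is new is that the unmodified posterior of an otherwise arbitrary prior attains it.
- The criteria depend on rare events, so plain posterior sampling will not evaluate them. The first form of $C_n(t)$ is the average over $u\in[0,t]$ of the mean of $\psi$ under the posterior tilted by $e^{nu\psi}$. This suggests thermodynamic integration, whose cost we have not analyzed.

## Appendix A: Technical Proofs

We use three standard facts. The first is the Gibbs inequality: for $P$-integrable $X$,
$$\log\int e^{X}\,\mathrm dQ\ge\int X\,\mathrm dP-\mathrm{KL}(P\|Q).\tag{12}$$
The second is Hoeffding's (1963) inequality. If $f$ has values in $[0,1]$ and $0\le w\le pf$, then under sampling from $p$,
$$\mathbb P_p(\mathbb P_nf\le w)\le e^{-n\,\mathrm{kl}(w,pf)}\le e^{-2n(pf-w)^2}.\tag{13}$$
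The third is that $\mathbb E[L_n(p)S]\le\mathbb E_pS$ for every statistic $S\ge0$. In particular, $\mathbb EM_n\le1$.

The bound $q|\log(p/q)|\le\mathrm{KL}(q\|p)+2$ justifies all uses of Fubini's theorem for log-likelihoods.

**Proof of Theorem 3.1.** Fix $P$ with $\mathrm{KL}(P\|Q)<\infty$ and $D:=\int\mathrm{KL}(p_*\|p)\,\mathrm dP<\infty$. Put
$$\epsilon^2:=D+\frac1n\mathrm{KL}(P\|Q),\qquad\Delta_n:=\mathrm{KL}(P\|Q)-\int\log L_n\,\mathrm dP .$$
Then $\mathbb E\Delta_n=n\epsilon^2$, and $\log M_n\ge-\Delta_n$ by (12).

*A bound at all decisions.* Apply (12) to $X=n(\mathcal R_p(\theta)-W_n(\theta))_+^2+\log L_n(p)$. By (4) and Jensen's inequality,
$$\log(2M_n)\ge n\Big(\int\mathcal R_p(\theta)\,\mathrm dP-W_n(\theta)\Big)_+^2-\Delta_n .$$
Pinsker's inequality now gives, simultaneously for all $\theta$,
$$\mathcal R_{p_*}(\theta)\le W_n(\theta)+\sqrt{\frac{\Delta_n+\log(2M_n)}n}+\sqrt{\frac D2}.\tag{14}$$
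Since $\mathbb E\log M_n\le0$, the last two terms have expectation at most $2\epsilon+n^{-1/2}$. Taking the infimum over $P$ proves the second claim.

*A bound at one decision.* Fix $\theta$, and let $f=h(\theta,\cdot)$. Define
$$U_n:=\int e^{n(pf-\mathbb P_nf)_+^2}L_n(p)\,Q(\mathrm dp)\ge M_n .$$
By (13), under sampling from $p$ the exponential exceeds $x\ge1$ with probability at most $x^{-2}$. Hence $\mathbb EU_n\le2$.

For $\delta\ge0$ and all $x$, we have $e^{n(x-\delta)_+^2}\le1+e^{nx_+^2-n\delta^2}$. With $n\delta^2=\log(U_n/M_n)$, this shows that $w=\mathbb P_nf+\delta$ is feasible in (4). Thus
$$W_n(\theta)\le\mathbb P_nf+\sqrt{n^{-1}\log(U_n/M_n)}.\tag{15}$$

*Conclusion.* Combine (14) at $\hat\theta_n$ with (15), using $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. The marginal likelihood $M_n$ cancels:
$$\mathcal R_{p_*}(\hat\theta_n)\le\mathbb P_nf+\sqrt{\frac{2(\Delta_n+\log(2U_n))}n}+\sqrt{\frac D2}+\frac1n.\tag{16}$$
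The right side has expectation at most
$$\mathcal R_{p_*}(\theta)+\sqrt{2\epsilon^2+\frac{2\log4}{n}}+\frac{\epsilon}{\sqrt2}+\frac1n\le\mathcal R_{p_*}(\theta)+3(\epsilon+n^{-1/2}).$$
Taking infima over $P$ and $\theta$ proves the first claim.

Under Schwartz's condition, take $P=Q(\cdot\mid\mathcal K_\gamma)$. Almost surely, $\Delta_n/n\to D\le\gamma$ by the strong law, and $U_n\le n^2$ eventually by the Borel–Cantelli lemma. So (16) gives $\limsup\mathcal R_{p_*}(\hat\theta_n)\le\mathcal R_{p_*}(\theta)+3\sqrt\gamma$. Let $\gamma\to0$, and let $\theta$ run through a minimizing sequence. ∎

The negative results rest on the following construction.

**Lemma A.1.** *Let $p_*$ be uniform on $[0,1)$, let $r\ge3$ be prime, and let $\pi_n\in(0,1)$. Suppose that $M_n(Q')/\pi_n\to0$ in probability along an infinite set $\mathcal N$. Then there are a prior $Q\ge Q'/2$ and a countable family $\mathcal A$ of sets of measure $1/r$ with the following property. For infinitely many $n\in\mathcal N$, with probability at least $1/4$, some $A\in\mathcal A$ satisfies*
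$$Q_n\{p:p(A)=1\}\ge1-\pi_n .$$

*Proof.* Regard the base-$r$ digits $(y,z_1,z_2,\dots)$ of $\xi$ as iid uniform elements of $\mathbb F_r$. For $d\ge1$ and $v\in\mathbb F_r^d$, let $A_v:=\{y=\sum_{i\le d}v_iz_i\}$. These sets form $\mathcal A$. Let $\Pi_d$ be the uniform prior on the $r^d$ densities $r\mathbf 1_{A_v}$. For fixed $d$,
$$\mathbb P(M_n(\Pi_d)>0)\le r^{d-n}\to0 .$$
For $d=n$, the $n\times n$ matrix of observed $z$-digits is invertible with probability $\prod_{i\le n}(1-r^{-i})\ge1/2$. In that case exactly one $A_v$ with $v\in\mathbb F_r^n$ contains the sample, and $M_n(\Pi_n)=1$.

Set $w_1=1$. Given $w_1,\dots,w_j$ and $n_1<\dots<n_{j-1}$, choose a larger $n_j\in\mathcal N$ such that
$$2M_{n_j}(Q')+\sum_{i<j}w_iM_{n_j}(\Pi_{n_i})\le w_j\pi_{n_j}/2$$
with probability at least $7/8$. Then set $w_{j+1}=w_j\pi_{n_j}/64$.

It follows that $S:=\sum_jw_j\le2$ and $\sum_{i>j}w_i\le w_j\pi_{n_j}/32$. By Markov's inequality,
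$$\sum_{i>j}w_iM_{n_j}(\Pi_{n_i})\le w_j\pi_{n_j}/2$$
with probability at least $15/16$.

Let $Q:=(SQ'+\sum_jw_j\Pi_{n_j})/(2S)$. At $n=n_j$, the matrix is invertible and both bounds hold with probability at least $1/2-1/8-1/16>1/4$. On that event, the surviving density of $\Pi_{n_j}$ has posterior mass at least $1/(1+\pi_{n_j})\ge1-\pi_{n_j}$. ∎

**Proof of Proposition 2.1.** By the Glivenko–Cantelli theorem, the laws $p_*^\infty$ and $\int p^\infty\,\mathrm dQ'$ are mutually singular. Hence their likelihood ratio $M_n(Q')$ tends to zero almost surely. Apply Lemma A.1 with $r=3$ and $\pi_n=1/6$.

Let the decisions be the sets $A\in\mathcal A$, with loss $\mathbf 1\{\xi\notin A\}$, together with one decision of constant loss $1/3$. Every set has true risk $2/3$. On the event of the lemma, some set has posterior mean risk at most $1/6$, so a set is chosen. ∎

**Proof of Theorem 3.2.** We use the identity
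$$\mathrm{kl}(x,u)=\mathrm{kl}(x,x')+\mathrm{kl}(x',u)+(x'-x)(\operatorname{logit}u-\operatorname{logit}x').\tag{17}$$

*Sufficiency.* With $P=Q(\cdot\mid\mathcal K_\gamma)$, Jensen's inequality gives $\int_{\mathcal K_\gamma}L_n\,\mathrm dQ\ge e^{-\Delta_n}$, and $\limsup\Delta_n/n\le\gamma$ almost surely. The sets $\mathcal K_\gamma$ are nested and $\mathbb EM_n\le1$. Therefore, for every $\gamma>0$,
$$n^{-1}\log M_n\to0\quad\text{and}\quad n^{-1}\log Q_n(\mathcal K_\gamma)\to0\quad\text{in probability}.$$

Let $R:=\inf\mathcal R_{p_*}$ and $\eta>0$. We show that, with probability tending to one, no near-minimizer has risk at least $R+4\eta$. We may assume $R+4\eta\le1$.

Put $x=R+\eta$ and $w=R+2\eta$. Fix $\theta_0$ with $\mathcal R_{p_*}(\theta_0)<x$, and let $f=h(\theta_0,\cdot)$. The event $T=\{\mathbb P_nf\le x\}$ has probability tending to one. On $T$, the set $\{p:pf=1\}$ has posterior mass zero almost surely. By (13),
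$$\mathbb E\Big[\mathbf 1_T\int_{\{x\le pf<1\}}e^{n\,\mathrm{kl}(x,pf)}L_n(p)\,Q(\mathrm dp)\Big]\le1 .$$
So, with probability tending to one, this integral is at most $M_ne^{n\,\mathrm{kl}(x,w)}$. By (17), we then have for all $u\in[w,1)$
$$Q_n\{pf\ge u\}\le e^{n\,\mathrm{kl}(x,w)-n\,\mathrm{kl}(x,u)}\le e^{-n\,\mathrm{kl}(w,u)} .$$
By monotonicity and (C2), the criterion at $\theta_0$ is at most $R+2\eta+o(1)$.

Next, there is a deterministic sequence $\pi_n\in(0,1)$ with $\log\pi_n=o(n)$ such that $Q_n(\mathcal K_{2\eta^2})\ge\pi_n$ with probability tending to one. On $\mathcal K_{2\eta^2}$, Pinsker's inequality gives $\mathcal R_p\ge\mathcal R_{p_*}-\eta$. Hence, for every $\theta$ with $\mathcal R_{p_*}(\theta)\ge R+4\eta$, the posterior law of the risk dominates $\pi_n\delta_{R+3\eta}+(1-\pi_n)\delta_0$. By (C1), the criterion at all such $\theta$ is at least $R+3\eta-o(1)$. None of them is a near-minimizer.

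*Necessity of (C1).* The values in (C1) are at most $u$. If (C1) fails, there are $u$, $\pi_n$, $\eta>0$ and an infinite set $\mathcal N$ such that
$$\rho_n(\pi_n\delta_u+(1-\pi_n)\delta_0)\le u-3\eta,\qquad n\in\mathcal N .$$
Let $p_*$ be uniform on $[0,1)$. Let $p_j$ equal $1+2^{-j}$ on $[0,1/2)$ and $1-2^{-j}$ elsewhere. Then $0<\mathrm{KL}(p_*\|p_j)\to0$. Each $L_n(p_j)$ decays exponentially in $n$, so $L_n(p_j)/\pi_n\to0$ almost surely.

Set $c_1=1$. Inductively choose increasing $m_j\in\mathcal N$ such that $\sum_{i\le j}c_iL_{m_j}(p_i)\le\pi_{m_j}/j$ with probability at least $1-1/j$, and set $c_{j+1}=c_j\pi_{m_j}/2$. Then
$$\mathbb E\sum_{i>j}c_iL_{m_j}(p_i)\le c_j\pi_{m_j}=o(\pi_{m_j}).$$
Thus $Q'\propto\sum_jc_j\delta_{p_j}$ satisfies Schwartz's condition, and $M_{m_j}(Q')/\pi_{m_j}\to0$ in probability.

Apply Lemma A.1 along $(m_j)$ with a prime $r\ge\max(3,1/\eta)$. The resulting $Q$ satisfies Schwartz's condition. Give each $A\in\mathcal A$ the loss $u\mathbf 1\{\xi\notin A\}$, whose true risk is at least $u-\eta$. Add a decision of constant loss $u-2\eta$. On the event of the lemma, some $A$ has criterion at most $u-3\eta$. For large $n$, all near-minimizers then have regret at least $\eta$.

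*Necessity of (C2).* The values in (C2) are at least $w$. If (C2) fails, then $\rho_n(\nu_{n,w})>w+3\eta$ infinitely often, for some $w$ and $\eta>0$.

Let the data be Bernoulli with mean $x_*=w+\eta$, and give the mean the uniform prior on $[x_*,1]$. Schwartz's condition holds. Let $\hat x$ be the sample mean and $S=n\hat x$. For $u\in[x_*,1)$,
$$Q_n([u,1])\ge\frac{u^S(1-u)^{n-S+1}/(n+1)}{\hat x^S(1-\hat x)^{n-S}}=\frac{1-u}{n+1}\,e^{-n\,\mathrm{kl}(\hat x,u)} .$$
Put $z=\operatorname{logit}u-\operatorname{logit}x_*\ge0$, so that $1-u\ge(1-x_*)e^{-z}$. By (17),
$$\frac{Q_n([u,1])}{e^{-n\,\mathrm{kl}(w,u)}}\ge\frac{1-x_*}{n+1}\exp\Big\{n\big[\mathrm{kl}(w,x_*)-\mathrm{kl}(\hat x,x_*)\big]+\big[n(\hat x-w)-1\big]z\Big\}.$$
Almost surely, for large $n$, the right side exceeds $1$ for all $z\ge0$. So the posterior dominates $\nu_{n,w}$.

Take two decisions, with losses $\xi$ and $w+2\eta$. The second has regret $\eta$, and it is chosen along the subsequence with probability tending to one. ∎

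**Proof of Corollary 3.3.** In both cases we assume (C2) and show that (C1) fails.

*Part 1.* Normalize $\phi_n(0)=0$. For $0<w<x<u<1$, (C2) gives, for large $n$,
$$e^{-n\,\mathrm{kl}(w,u)}\phi_n(u)\le\int\phi_n\,\mathrm d\nu_{n,w}\le\phi_n(x).$$
Letting $w\uparrow x$ yields $\limsup n^{-1}\log\{\phi_n(u)/\phi_n(x)\}\le\mathrm{kl}(x,u)$.

On $[1/3,2/3]$ we have $\mathrm{kl}(x,u)\le5(u-x)^2$. Summing over finer and finer partitions of this interval shows that $\pi_n:=\phi_n(1/3)/\phi_n(2/3)$ satisfies $\log\pi_n=o(n)$. But $\rho_n(\pi_n\delta_{2/3}+(1-\pi_n)\delta_0)=1/3$ for every $n$.

*Part 2.* Let $r_n(\pi):=\rho_n(\pi\delta_1+(1-\pi)\delta_0)$. Comparing $\nu_{n,w}$ with a two-point law on $\{w,u\}$ gives
$$w+(u-w)\,r_n\big(e^{-n\,\mathrm{kl}(w,u)}\big)\le\rho_n(\nu_{n,w})\to w .$$
Thus $r_n(e^{-cn})\to0$ for every $c>0$. A diagonal argument gives positive $c_n\to0$ with $r_n(e^{-c_nn})\to0$, contradicting (C1). ∎

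**Proof of Theorem 4.1.** Write $q,f,g$ for $q_t,f_t,g_t$. Let $c:=qf$, which equals $\psi(q)$ by (6). For a functional $\chi$, define
$$Z(\chi):=\log\int e^{nt(\chi(p)-c)}\prod_{i=1}^n\frac{p(\xi_i)}{q(\xi_i)}\,Q(\mathrm dp).$$
Since $p/q=gp/p_*$,
$$\log\int e^{nt\chi}\,\mathrm dQ_n=nt\,\mathbb P_n\ell_t+Z(\chi)-\log M_n .$$
Let $\bar Z$ be the value of $Z$ at the linear functional $p\mapsto pf$. For either form of $C_n(t)$, we obtain
$$nt\{C_n(t)-\mathbb P_n\ell_t\}=Z_n-\log M_n\qquad\text{with}\qquad Z(\psi)\le Z_n\le\bar Z .$$

*Upper bound.* For every density $p$, (5) gives
$$p_*[p/q]\le pg=1-t(pf-c)\le e^{-t(pf-c)} .$$
(This is a penalized form of the reverse information projection inequality of Li, 1999.) By independence and Fubini's theorem, $\mathbb Ee^{\bar Z}\le1$.

*Lower bound.* Since $gq=p_*$ integrates to one,
$$t(pf-c)+p_*\log\frac pq=-\int g\Big(q\log\frac qp-q+p\Big)\mathrm d\mu\ \in\ \Big[-\frac32\mathrm{KL}(q\|p),\,0\Big].\tag{18}$$
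Indeed, the expression in parentheses is nonnegative and integrates to $\mathrm{KL}(q\|p)$. The upper bound in (18), together with $\psi(p)\le pf$, proves (7).

Take any $P$ for which the objective in (2) is finite at $q$. By (12), (6) and (18),
$$\mathbb EZ(\psi)\ge-\mathrm{KL}(P\|Q)-n\Big(\frac32+tB\Big)\int\mathrm{KL}(q\|p)\,\mathrm dP .$$
Hence $\mathbb EZ_n\ge-(2+B)n\varepsilon_n^2(q)$.

*Proof of (9).* From $|z|=2z_+-z\le2e^{z-1}-z$ we get
$$\mathbb E|Z_n|\le1+(2+B)n\varepsilon_n^2(q).$$
Likewise, $\mathbb EM_n\le1$ and $\mathbb E\log M_n\ge-n\varepsilon_n^2(p_*)$ give $\mathbb E|\log M_n|\le1+n\varepsilon_n^2(p_*)$. Adding the two bounds proves (9).

*The Bernstein condition.* Let $d=h(\theta,\cdot)-f$ and $\mathcal E(\theta)=qd$. Write $H=H(p,q)$ and
$$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q).$$
Since $|d|\le1$, the Cauchy–Schwarz inequality and (8) give $pd\ge\mathcal E(\theta)-H^2-2H\sqrt{b\,\mathcal E(\theta)}$. Therefore
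$$pd\ge-(1+b)H^2\qquad\text{and}\qquad pd\ge\tfrac12\mathcal E(\theta)-(1+2b)H^2.\tag{19}$$
The first inequality gives $0\le pf-\psi(p)\le(1+b)H^2$, and hence (6) with $B=1+b$.

*Proof of (10).* Near-minimality gives $Z(p\mapsto\mathcal R_p(\hat\theta_{n,t}))\le\bar Z+1$. By (12) and the second inequality in (19), the left side is at least
$$\frac{nt}2\mathcal E(\hat\theta_{n,t})-\mathrm{KL}(P\|Q)+\int\Big[nt(pf-c)+\sum_i\log\frac pq(\xi_i)-n(1+2b)\mathrm{KL}(q\|p)\Big]\mathrm dP .$$
Take expectations, use (18) and $\mathbb E\bar Z\le0$, and optimize over $P$. This gives
$$\frac{nt}2\,\mathbb E\,\mathcal E(\hat\theta_{n,t})\le1+(3+2b)n\varepsilon_n^2(q).\qquad∎$$

**Lemma A.2.** *The weights in (11) satisfy $\sum_j|a_j|/t_j\le4k^3$ and $\sum_j|a_j|/\sqrt{t_j}\le4k^2$. If $u(t)$ is a power series with values in a Banach space and positive radius of convergence, then*
$$\Big\|\sum_ja_ju(t_j)-u(0)\Big\|=o(1/n).$$

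*Proof.* The first two bounds follow from $t_j\ge j^2/k^3$.

If $u$ is a polynomial of degree less than $k$, then $T(x):=u(k^{-1}\sin^2(x/2))$ is a cosine polynomial of degree less than $k$. Hence $\sum_{j=0}^{2k-1}(-1)^jT(j\pi/k)=0$. Pairing $j$ with $2k-j$ turns this into $u(0)=\sum_ja_ju(t_j)$.

In general, suppose the $i$th coefficient of $u$ has norm at most $Ar^{-i}$. For $k\ge2/r$, the terms of degree at least $k$ have total norm at most $2A(kr)^{-k}$ on $[0,1/k]$. The error is thus at most $4kA(kr)^{-k}$, which is $o(e^{-k})=o(1/n)$. ∎

**Proof of Theorem 4.2.** With $c_t=q_tf_t$,
$$\ell_t=c_t+\sum_{i\ge1}\frac{t^{i-1}(f_t-c_t)^i}{i}.$$
Near zero this is a power series in $t$ that converges in the supremum norm, with constant term $f_0$. By Lemma A.2, $\|\sum_ja_j\ell_{t_j}-f_0\|_\infty=o(1/n)$. Once $1/k\le\tau$, (9) and Lemma A.2 give
$$\mathbb E\Big|\hat\psi_n-\sum_ja_j\mathbb P_n\ell_{t_j}\Big|\le4k^3\Big\{(3+B)\bar\varepsilon_n^{\,2}+\frac2n\Big\}.$$
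This proves the bound. Since $p_*f_0=\psi(p_*)$, asymptotic normality follows from the central limit theorem.

Let $\dot\psi:=f_0-\psi(p_*)$. By (6) at $t=0$,
$$\psi(p)=\psi(p_*)+p\dot\psi+O(\mathrm{KL}(p_*\|p)).\tag{20}$$
So $\psi$ has derivative $p_*[u\dot\psi]$ along each submodel $(1+\delta u)p_*$ with $u$ bounded and centered. These scores are dense among the centered functions in $L^2(p_*)$, so $\dot\psi$ is the efficient influence function. Asymptotic linearity in $\dot\psi$ is equivalent to efficiency (van der Vaart, 1998, Lemma 25.23).

Finally, $1/g_t=1+t\dot\psi+O(t^2)$ uniformly. Hence $\mathrm{KL}(p_*\|q_t)=t^2\sigma^2/2+O(t^3)$, and (20) gives $\psi(q_t)=\psi(p_*)+t\sigma^2+O(t^2)$. It follows that
$$p_*\ell_t=\psi(p_*)+t\sigma^2/2+O(t^2).$$
Both $C_n(1/k)-p_*\ell_{1/k}$ and $\hat\psi_n-\psi(p_*)$ are $O_P(n^{-1/2})$. Therefore $\hat\sigma_n^2=\sigma^2+O(1/k)+O_P(kn^{-1/2})$. ∎

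**Proof of Proposition 5.1.** *Part 1.* The map
$$(t,q)\mapsto q\Big\{1-t\Big(f^q-\int qf^q\,\mathrm d\mu\Big)\Big\}-p_*$$
is analytic near $(0,p_*)$ in $\mathbb R\times\mathbb B$. It vanishes at that point, and its derivative in $q$ there is the identity. By the analytic implicit function theorem (Deimling, 1985, §15), it has a zero $q_t$ that is analytic in $t$ near $0$. For small $t$, $q_t>0$.

Integrating the equation, with $c=\int q_tf^{q_t}\,\mathrm d\mu$, gives
$$\Big(\int q_t\,\mathrm d\mu-1\Big)(1+tc)=0 .$$
So $q_t$ is a density for small $t$, and (5) holds. Inequality (6) follows from $H^2\le\mathrm{KL}$.

*Part 2.* For $G$, take $f_G^q:=q^{-1/2}+\int\sqrt q\,\mathrm d\mu$. This is analytic near $p_*$, by the binomial series in $(q-p_*)/p_*$. Moreover,
$$pf_G^q-G(p)=\int\frac{(\sqrt p-\sqrt q)^2}{\sqrt q}\,\mathrm d\mu.\tag{21}$$
Shrink the neighborhood so that $1/K\le q\le K$ on it. Then (21) lies between $H^2/\sqrt K$ and $\sqrt K H^2$. Every $\kappa\ge B\sqrt K$ therefore works.

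*Part 3.* Take
$$f^q(x,y):=\partial_y\chi(q(x,\cdot))+\int\{\chi(q)-q\cdot\nabla\chi(q)\}\,\mathrm dx .$$
Composition with a real-analytic function is analytic on $\mathbb B$, by Cauchy's estimates and the algebra property.

Let $v$ range over a small compact neighborhood of the range of $x\mapsto p_*(x,\cdot)$. Taylor's theorem for $u$ near $v$, and linear growth elsewhere, give
$$|\chi(u)-\chi(v)-\nabla\chi(v)\cdot(u-v)|\le C\min\{|u-v|^2,|u-v|\}\le C'\sum_y(\sqrt{u_y}-\sqrt{v_y})^2 .$$
Put $u=p(x,\cdot)$ and $v=q(x,\cdot)$, and integrate over $x$. ∎

**Proof of Corollary 5.2.** For small $\tau$, the path $q_t$ stays in the given neighborhood. So $\bar\varepsilon_n$ has the stated order.

In part 1 we have $\theta_t=q_t$, and the excess risk under $q_t$ is a constant multiple of $\|\theta-q_t\|_2^2$. Thus (10) gives
$$\mathbb E\|\hat\theta_{n,t}-q_t\|_2\le C(\bar\varepsilon_n+n^{-1/2})/\sqrt t .$$
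Sum over $t=t_j$ and apply Lemma A.2 to $u(t)=q_t$.

Part 2 follows from Theorem 4.2 and Proposition 5.1, because $2s/(2s+m)>1/2$. The difference of the two estimators equals $\mathbb P_nf^{p_*}+o_P(n^{-1/2})$, and (20) holds for $\psi$ with $\dot\psi=f^{p_*}-\psi(p_*)$. ∎

**Proof of Proposition 5.3.** Let $q$ be a density with $\|q\|_{\mathbb B}\le K$ and $q\ge1/K$. Constants depend only on $K,s,m,\alpha$ and $|\mathcal Y|$, and $n$ is large. Put $J=\lceil n^{1/(2s+m)}\rceil$.

*Deconvolution.* By Jackson's theorem there is $T$, a trigonometric polynomial in $x$ of coordinate degree at most $J$, with $\int T\,\mathrm d\mu=1$ and $\|T-q\|_\infty\le CJ^{-s}$. In particular, $1/(2K)\le T\le2K$.

By Bernstein's inequality, the Laplacian $\nabla^2$ has supremum operator norm at most $m(2\pi J)^2$ on such polynomials. Choose $c_0\in(0,1)$ small, and let $\lambda\in[c_0/(2J),c_0/J]$. Then $T_\lambda:=e^{-\lambda^2\nabla^2/2}T$ satisfies
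$$\|T_\lambda-T\|_\infty\le2K\big(e^{2\pi^2mc_0^2}-1\big)\le1/(2K).$$
So $T_\lambda$ is a density, and $\varphi_\lambda*T_\lambda=T$.

*Discretization.* The Fourier coefficients of $\varphi_\lambda$ are $e^{-2\pi^2\lambda^2|l|^2}$. Those with $|l|_\infty>D:=\lceil CJ\sqrt{\log n}\rceil$ sum to at most $1/n$. By Carathéodory's theorem, some probability measure $F_0$ with at most $N:=|\mathcal Y|(2D+1)^m$ atoms has the same coefficients as $T_\lambda$ for $|l|_\infty\le D$. Hence $\|\varphi_\lambda*F_0-T\|_\infty\le2/n$.

Cut each copy of the torus into cubes of side $n^{-3}$. Let $I_1,I_2,\dots$ be the cubes charged by $F_0$, and let $I_0$ be the union of the others. Both $\varphi_\lambda$ and its gradient are bounded by $CJ^{m+1}\le C'n^2$. Therefore
$$\sum_i|F(I_i)-F_0(I_i)|\le4n^{-3}\quad\Longrightarrow\quad\|\varphi_\lambda*(F-F_0)\|_\infty\le C/n.\tag{22}$$

*Prior mass.* Write $F(I_i)=\Gamma_i/\sum_l\Gamma_l$, with independent gamma variables whose shapes lie in $[cn^{-3m},\alpha]$. Let $\delta=n^{-3}/(N+1)$. Their densities are at least $n^{-C}$ on $[\delta,3]$. So, with probability at least $e^{-CN\log n}$, we have $\Gamma_i-F_0(I_i)\in[\delta,2\delta]$ for all $i$. This event implies the premise of (22).

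On this event $\|\varphi_\lambda*F-q\|_\infty\le CJ^{-s}$, and so $\mathrm{KL}(q\|\varphi_\lambda*F)\le CJ^{-2s}$. The bandwidth interval has prior probability $c_0/(2J)$. Conditioning $Q$ on this Kullback–Leibler neighborhood in (2) gives
$$\varepsilon_n^2(q)\le CJ^{-2s}+\frac{CN\log n}n\le C'n^{-2s/(2s+m)}(\log n)^{1+m/2}.\qquad∎$$

**Proof of Proposition 5.4.** We use the standard second moment method. Let $N=\lceil4e^{n\epsilon^2}\rceil$, and let $\omega_1,\dots,\omega_N$ be the Rademacher functions on $[0,1)$. The densities are $p_0=1$ and $p_j=1+\epsilon\omega_j$. The prior is the law of $1+x\omega_j$, with $j$ uniform on $\{1,\dots,N\}$ and $x$ uniform on $[-3/4,3/4]$.

*Part 1.* At $1+x\omega_j$, the argument of Proposition 5.1 applies to $G$ in the two-dimensional algebra spanned by $1$ and $\omega_j$, with (6) supplied by (21). By compactness, its constants are uniform over $|x|\le1/4$. It gives $q_t=1+x_t\omega_j$ with $|x_t|\le1/2$. Conditioning $Q$ on the index $j$ and on $|x-x_t|\le1/(4n)$ gives the bound on $\bar\varepsilon_n$.

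*Part 2.* Under $p_0^n$, the likelihood ratios of the $p_j^n$ are independent, with mean one and second moment $(1+\epsilon^2)^n\le N/4$. Let decision $j\in\{1,\dots,N\}$ have loss $(1-\omega_j)/2$. Under $p_j$, every other decision has regret $\epsilon/2$. For any rule $\hat\jmath$, the Cauchy–Schwarz inequality gives
$$\frac1N\sum_jp_j^n(\hat\jmath=j)\le\frac1N\sum_j\sqrt{\frac N4\,p_0^n(\hat\jmath=j)}\le\frac12 .$$
So the expected regret is at least $\epsilon/4$ for some $j$.

*Part 3.* The $\chi^2$-divergence of $N^{-1}\sum_jp_j^n$ from $p_0^n$ is at most $1/4$, so their total variation distance is below $1/2$. Also,
$$G(p_0)-G(p_j)=2-\sqrt{1+\epsilon}-\sqrt{1-\epsilon}\ge\epsilon^2/4 .$$
The mean absolute errors of any estimator under $p_0^n$ and under the mixture therefore sum to at least $\epsilon^2/8$. One of them is at least $\epsilon^2/16$. ∎
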